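\documentclass[a4paper,UKenglish]{lipics-v2021}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}

\title{A Low-Recourse Dynamic Algorithm for the Min-Sum Submodular Cover Problem}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Min-Sum Submodular Cover}
\nolinenumbers

\begin{document}
\maketitle

\begin{abstract}
In the Min-Sum Submodular Cover problem, items with costs must be ordered so that a monotone submodular utility is collected as early as possible. The best approximation factor achievable in polynomial time is 4, unless P=NP. We ask how much the order has to change when the utility changes. The utility is a sum of integer-valued monotone submodular functions that are inserted and deleted online, and a move takes one item to a new position. We give a deterministic polynomial-time algorithm that maintains a $(4+\epsilon)$-approximation with $O(\epsilon^{-2}\log(2/\epsilon))$ amortized moves per unit of inserted utility. The bound does not depend on the number of items or on their costs, and second-order supermodularity is not needed. For Pipelined Set Cover and fixed $\epsilon$, it is a constant number of moves per update. We also determine the tradeoff when ground elements have arbitrary weights and moves are still counted per update. If $C$ is the ratio of the largest cost to the smallest, then $C^{\Theta(1/\alpha^2)}$ amortized moves are necessary and sufficient for each sufficiently large constant factor $\alpha$.
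\end{abstract}

\section{Introduction}

An instance of Min-Sum Submodular Cover has items $[n]=\{1,\ldots,n\}$ with costs $c_1,\ldots,c_n>0$, and a monotone submodular utility function $u$ with $u(\emptyset)=0$, given by a value oracle. Write $c(S)=\sum_{i\in S}c_i$ and $C=\max_i c_i/\min_i c_i$. A permutation with prefixes $\emptyset=S_0\subset S_1\subset\cdots\subset S_n$ has objective value
\begin{align}\label{eq:obj}
\sum_{i=1}^n c(S_i)\,\bigl(u(S_i)-u(S_{i-1})\bigr),
\end{align}
which is to be minimized. The greedy algorithm is a 4-approximation~\cite{SG}. Every smaller constant is NP-hard to achieve, even for coverage functions and unit costs~\cite{FLT}.

Hellerstein, Lidbetter and Witter~\cite{HLW}, extending work of Munagala et al.~\cite{MBMW}, analyzed local search for this problem. Its basic step is a \emph{move}: one item is taken out of the permutation and put back elsewhere. They proved that $O(n\log(n/\epsilon))$ best-improvement moves take the non-decreasing cost order to a $(4+\epsilon)$-approximation, provided that $u$ is also second-order supermodular.

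One reason to work with moves is that an order already in use can be repaired when the input changes. In this paper we determine how much repair is needed. In the \emph{dynamic} problem, the items and costs are fixed, and $u$ is the sum of a collection of \emph{active} functions, initially empty. An \emph{update} inserts or deletes one integer-valued monotone submodular function $g$ with $g(\emptyset)=0$, given by its own oracle. We call $g([n])$ the \emph{size} of $g$. After every update the algorithm must hold a permutation that is approximately optimal for the current $u$. Its \emph{recourse} is the total number of moves it makes, which we compare with the total size $U$ of the functions inserted so far.

This update model is due to Gupta and Levin~\cite{GL}, who studied the minimum-cost cover objective. Their algorithm keeps a permutation in which every item is within a factor $e^2$ of the greedy choice. Such a permutation is a $4e^2$-approximation for~(\ref{eq:obj}); see~\cite{HHL}. They bound the number of changes to the \emph{set} of useful items by $O(U\log(2C))$, and their algorithm reorders these items by swaps that are not counted. We know of no earlier nontrivial bound on the number of moves needed to maintain a constant-factor approximation for~(\ref{eq:obj}).

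For minimum-cost cover, the dependence on $C$ can be removed. Gupta et al.~\cite{GKKP} did so for set cover, and Paul and Solomon~\cite{PS} recently made the bound worst-case in polynomial time. Gupta and Levin did so for 3-increasing functions, which is another name for second-order supermodular ones. These results have logarithmic approximation factors. They reweight each unit of utility by the inverse cost of the cheapest item that supplies it. Reweighting preserves the family of covers but changes the objective~(\ref{eq:obj}), so we need a different argument.

Two special cases will be of particular interest.

\paragraph*{Dynamic Pipelined Set Cover}
The items are sets, and $u(S)$ counts the active ground elements covered by $S$. An update inserts or deletes one ground element, so every function has size 1. This is the filter ordering problem of Babu et al.~\cite{BMMNW}: items are filters, ground elements are the tuples in a sliding window of a stream, and a filter covers the tuples it rejects. Their algorithm converges to a constant-factor approximation if the statistics of the stream stabilize. We make no assumption on the stream.

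\paragraph*{Dynamic Weighted Pipelined Set Cover}
Each ground element $e$ has a weight $w_e>0$, and $u(S)$ is the total weight covered. With integer weights this fits the model above, and $e$ has size $w_e$. One can ask for more, namely that each update count as one unit whatever its weight.

\paragraph*{Our Contributions}
Our main result is a deterministic polynomial-time algorithm that maintains a $(4+\epsilon)$-approximation with $O(\epsilon^{-2}\log(2/\epsilon))\cdot U$ moves in total (Theorems~\ref{thm:approx} and~\ref{thm:moves}). It applies to all integer-valued monotone submodular functions and all costs. The constant 4 is optimal unless P=NP, by~\cite{FLT}. The linear dependence on $U$ is also optimal. Indeed, with unit costs, repeatedly inserting and deleting an element covered only by the last item forces one move per insertion at any factor below $n$.

The algorithm arranges items in levels by density and occasionally rebuilds the lower levels greedily. Levels and partial rebuilds are familiar from dynamic set cover~\cite{GKKP,AAGPS,BHN,SU}. A direct analysis charges each update once per level, which loses a logarithmic factor. The new ingredients are a rule for patching a level instead of rebuilding it, and an argument that conditions on the \emph{future} patches of higher levels. Together they show that each unit of utility pays a constant amount over all levels combined.

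We then show that charging by size cannot be avoided when both costs and weights are arbitrary. For Dynamic Weighted Pipelined Set Cover and every integer $K\geq 1$, we maintain an $O(\sqrt K)$-approximation with $O(K^2C^{1/K})$ amortized moves per update (Theorem~\ref{thm:wupper}). For each sufficiently large constant factor, the exponent of $C$ is optimal up to a constant, even among algorithms with unlimited time that know the updates in advance (Theorem~\ref{thm:wlower}).

All our recourse bounds are amortized. We do not know whether Pipelined Set Cover admits a $(4+\epsilon)$-approximation with a constant number of moves after every single update.

\section{Preliminaries}\label{sec:prelim}

All utility functions are monotone, submodular and zero on $\emptyset$. Write $f(A|B)=f(A\cup B)-f(B)$. Since $f(A|P)\leq f(A\cup Z|P)$, we have
\begin{align}\label{eq:steal}
f(A|P\cup Z)\geq f(A|P)-f(Z|P).
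\end{align}
The \emph{residual} of $S$ is $R(S)=u([n])-u(S)$, and $\OPT$ is the optimal objective value for the current $u$.

Our algorithms maintain a \emph{list}, in which an item may occur more than once. The cost of a part of a list counts repetitions. Let $P_b$ be the set of items before entry $b$. The \emph{value} of the list is $\sum_b c_bR(P_b)$. For a permutation this equals~(\ref{eq:obj}), by summation by parts. We output the listed items in order of first occurrence, followed by the other items in any order. If the whole list has residual zero, this permutation has objective value at most the value of the list. Inserting or removing one entry takes at most one move, and removing a suffix takes none.

For $\mu>0$, the procedure $\Greedy(f,P,\mu)$ starts from $S=P$. It repeatedly adds to $S$ an item $x$ of maximum \emph{density} $f(x|S)/c_x$, as long as that density is at least $\mu$. It returns the sequence of added items. Their densities are non-increasing.

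\begin{definition}
A set $S$ is \emph{$(\mu,\sigma)$-saturated} for $f$ if $f(O|S)\leq \mu\,c(O)+\sigma$ for all $O\subseteq[n]$.
\end{definition}

If no item has density above $\mu$ at $S$, then $S$ is $(\mu,0)$-saturated. Saturation is preserved when $S$ grows and when summands are dropped from $f$. The parameters add when functions are added.

We use two descriptions of the optimum. For $y\geq0$, let $\tau(y)$ be the cost of the shortest prefix of a fixed optimal permutation that has residual at most $y$. Then $\tau$ is non-increasing and $\int_0^\infty\tau(y)\,dy=\OPT$. For $\lambda>0$, let
\[
\Phi(\lambda)=\min_{O\subseteq[n]}\ \bigl(\lambda\,c(O)+R(O)\bigr).
\]
Since $R(S)\leq R(O)+u(O|S)$, a set $S$ that is $(\mu,\sigma)$-saturated for $u$ satisfies
\begin{align}\label{eq:sat}
R(S)\leq\Phi(\mu)+\sigma\leq y+\mu\,\tau(y)+\sigma\qquad\text{for all }y\geq0 .
\end{align}

\begin{lemma}\label{lem:area}
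For every $\beta>0$, we have $\sum_{j\in\mathbb Z}\Phi(\beta2^j)^2/(\beta2^j)\leq16\,\OPT$.
\end{lemma}
\begin{proof}
Let $\lambda=\beta2^j$ and $\phi=\Phi(\lambda)$. From $\phi\leq\phi/2+\lambda\tau(\phi/2)$ we get $\tau(\phi/2)\geq\phi/(2\lambda)$. So the triangle $\{(x,y):0<x<\phi/(2\lambda),\ \lambda x/2<y\leq\lambda x\}$ lies in the region $\{(x,y):y>0,\ 0<x<\tau(y)\}$, whose area is $\OPT$. The triangle has area $\phi^2/(16\lambda)$, and the triangles for different $j$ are disjoint.
\end{proof}

The next lemma is a standard discrete form of Hardy's inequality.

\begin{lemma}\label{lem:hardy}
If $a_j\geq0$ and $0\leq b_j\leq\sum_{i\geq j}2^{(i-j)/4}a_i$ for all $j$, then $\sum_j2^jb_j^2\leq40\sum_j2^ja_j^2$.
\end{lemma}
\begin{proof}
We have $2^{j/2}b_j\leq\sum_{k\geq0}2^{-k/4}\,2^{(j+k)/2}a_{j+k}$. Apply the triangle inequality in $\ell_2$ and use $(1-2^{-1/4})^{-2}<40$.
\end{proof}

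\section{A Dynamic Algorithm for Min-Sum Submodular Cover}\label{sec:main}

Fix $\epsilon\in(0,1]$ and set $\eta=\epsilon/7000$ and $\delta=\eta/100$. We have not optimized constants. Scale the costs so that the largest is 1. The list has the form
\[
\ldots,\ B_2,\,Q_2,\ B_1,\,Q_1,\ B_0,\,Q_0,
\]
and is initially empty. \emph{Level} $j$ consists of the blocks $B_j$ and $Q_j$. The block $B_j$ is written when the level is rebuilt, and $Q_j$ holds what has been appended since. Let $L_j$ be the set of items at levels $j$ and above.

An active function is \emph{old} at level $j$ if it was active when that level was last rebuilt, and \emph{new} otherwise. Each insertion counts as a separate function. This splits $u$ as $u_j^{\old}+u_j^{\new}$. Each entry $b$ of $B_j$ remembers the density $\mu_b\geq2^j$ at which it was chosen. Define the \emph{tolerance} $H_j$, the \emph{loss} $D_j$ and the \emph{waste} $W_j$ by
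\begin{align*}
H_j&=\sum_{i>j}2^{(i-j)/4}\,2^{-i}R(L_i),\\
D_j&=\sum_{b\in B_j}\bigl(\mu_bc_b-u_j^{\old}(b|P_b)\bigr),\qquad W_j=2^jc(Q_j)+D_j .
\end{align*}
The tolerance depends only on $u$ and the levels above $j$. Directly from its definition,
\begin{align}\label{eq:H}
R(L_{j+1})\leq2^{j+1}H_j\qquad\text{and}\qquad H_{j+d}\leq2^{-d/4}H_j\quad(d\geq0).
\end{align}

Fix a non-decreasing cost order of the items. The \emph{anchors} of a function $g$ are the items with positive marginal $g$-value in this order. There are at most $g([n])$ of them.

\paragraph*{Algorithm 1}
After each update, visit the levels $j$ from the top down to 0, and do the following.
\begin{enumerate}
\item \emph{Anchor.} If the update inserted $g$, append to $Q_j$ the anchors of $g$ with cost in $(2^{-j-1},2^{-j}]$.
\item \emph{Patch.} Compute the sequence $\Greedy(u_j^{\new},L_j,\delta2^j)$. For $a\geq0$, let the \emph{class} $G_a$ consist of its items chosen at a density in $[\delta2^{j+a},\delta2^{j+a+1})$, and let $\gamma_a$ be their total marginal $u_j^{\new}$-value. Call $G_a$ \emph{heavy} if
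\[
\gamma_a>2^{-a/2}\,\delta2^jH_j .
\]
If there is a heavy class, append to $Q_j$ the sequence up to the end of its last heavy class. We call the appended part a \emph{patch}.
\item \emph{Rebuild.} If $W_j>\eta2^jH_j$, erase levels $j,\ldots,0$. Then set $B_i=\Greedy(u,L_{i+1},2^i)$ for $i=j,\ldots,0$ in turn, and stop processing the update. We say that level $j$ \emph{triggered} the rebuild.
\end{enumerate}

These steps do nothing at levels with $\delta2^j>C(U+1)$, so such levels need not be visited. An update therefore takes time polynomial in $n$, the number of active functions, the encoding length of the costs, and $\log((U+2)/\epsilon)$. We prove two results about the algorithm.

\begin{theorem}\label{thm:approx}
For any positive costs and any sequence of insertions and deletions of integer-valued monotone submodular functions, the permutation held by Algorithm~1 after each update is a $(4+\epsilon)$-approximation to Min-Sum Submodular Cover for the current utility.
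\end{theorem}

\begin{theorem}\label{thm:moves}
In the same setting, Algorithm~1 makes $O(\epsilon^{-2}\log(2/\epsilon))\cdot U$ moves in total, where $U$ is the total size of the inserted functions.
\end{theorem}

Whenever a level is rebuilt, so are all lower levels. Hence $L_j$ only grows between two rebuilds of level $j$, and a function that is new at level $j$ is new at all higher levels. Both proofs use these facts and the following invariants.

\begin{lemma}\label{lem:inv}
After each update, the following hold for every level $j$.
\begin{enumerate}
\item[(i)] Every item $x$ with $c_x\leq2^{-j}$ has $u(x|L_j)=0$. This also holds just after Step~1 at level~$j$.
\item[(ii)] $L_j$ is $(2^j,0)$-saturated for $u_j^{\old}$ and $(\delta2^j,\,4\delta2^jH_j)$-saturated for $u_j^{\new}$.
\item[(iii)] Every term of $D_j$ is non-negative, and $W_j\leq\eta2^jH_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
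When level $j$ is rebuilt, every item has $u(x|L_j)<2^jc_x$. This gives the first half of~(ii). If $c_x\leq2^{-j}$, integrality forces this marginal value to be zero, which gives~(i) for old functions. If $g$ is new, then $L_j$ contains all anchors of $g$ of cost at most $2^{-j}$. The items of cost at most $2^{-j}$ form a prefix of the cost order. By submodularity, the anchors in a prefix have the same $g$-value as the whole prefix. This gives~(i) for $g$.

If level $j$ was rebuilt in this update, then $u_j^{\new}=0$ and $W_j=0$, and we are done. Otherwise let $G$ be the whole sequence computed in Step~2. The classes that were not appended are not heavy, so for every $O$,
\[
u_j^{\new}(O|L_j)\leq u_j^{\new}(G|L_j)+u_j^{\new}(O|L_j\cup G)\leq\delta2^jH_j\sum_{a\geq0}2^{-a/2}+\delta2^jc(O).
\]
The sum is less than 4, which completes~(ii). Each term of $D_j$ starts at zero and can only increase, because $P_b$ grows and $u_j^{\old}$ loses summands. The bound on $W_j$ is the test in Step~3.
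\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}: $(4+\epsilon)$-approximation}

We first show that the tolerances are small in aggregate.

\begin{lemma}\label{lem:psi}
After each update, $\Psi:=\sum_{j\geq0}2^jH_j^2\leq3000\,\OPT$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hardy}, $\Psi\leq40\sum_{j\geq0}2^{-j}R(L_j)^2$, which is finite. By Lemma~\ref{lem:inv}(ii) and~(\ref{eq:sat}), $R(L_j)\leq\Phi(2^{j+1})+4\delta2^jH_j$. Using $(x+y)^2\leq2x^2+2y^2$ and Lemma~\ref{lem:area}, we get
\[
\Psi\leq40\,(64\,\OPT+32\delta^2\Psi).
\]
The lemma follows because $\delta\leq1/100$.
\end{proof}

The rest is the histogram argument of Feige et al.~\cite{FLT}, with error terms that $\Psi$ absorbs.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Lemma~\ref{lem:inv}(i) gives $R(L_0)=0$, so it suffices to bound the value of the list.

Let $b$ be an entry of $B_j$, and put $r_b=R(P_b)$ and $\Delta_b=u(b|P_b)$. Since $b$ had maximum density when it was chosen, $P_b$ is $(\mu_b,0)$-saturated for $u_j^{\old}$. Also $P_b\supseteq L_{j+1}$, and every summand of $u_j^{\new}$ is a summand of $u_{j+1}^{\new}$. By Lemma~\ref{lem:inv}(ii) at level $j+1$, together with $\mu_b\geq2^j$ and $H_{j+1}\leq H_j$, the set $P_b$ is therefore $((1+2\delta)\mu_b,\ 8\delta2^jH_j)$-saturated for $u$. Taking $y=r_b/2$ in~(\ref{eq:sat}) yields
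\begin{align}\label{eq:price}
r_b/\mu_b\leq2(1+2\delta)\,\tau(r_b/2)+16\delta H_j .
\end{align}

Let $\ell_b\geq0$ be the term of $D_j$ for $b$. Then $c_b\leq\Delta_b/\mu_b+2^{-j}\ell_b$. The residual before any entry of level $j$ is at most $R(L_{j+1})$, and so is $\sum_{b\in B_j}\Delta_b$. By~(\ref{eq:price}), Lemma~\ref{lem:inv}(iii) and~(\ref{eq:H}), level $j$ contributes at most
\[
\sum_{b\in B_j}\frac{\Delta_br_b}{\mu_b}+2^{-j}W_jR(L_{j+1})
\leq2(1+2\delta)\sum_{b\in B_j}\Delta_b\,\tau(r_b/2)+(16\delta+\eta)\,2^{j+1}H_j^2
\]
to the value of the list. The intervals $(r_b-\Delta_b,r_b]$ are disjoint over the whole list, and $\tau$ is non-increasing. Hence $\sum_b\Delta_b\tau(r_b/2)\leq\int_0^\infty\tau(y/2)\,dy=2\,\OPT$. Summing over the levels and applying Lemma~\ref{lem:psi}, the value is at most
\[
4(1+2\delta)\,\OPT+2(16\delta+\eta)\Psi\leq(4+7000\eta)\,\OPT=(4+\epsilon)\,\OPT.\qedhere
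\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moves}: the number of moves}

Fix a finite sequence of updates. For each level $j$, cut the sequence after every update in which level $j$ is rebuilt, and call the pieces the \emph{epochs} of level $j$. Each epoch of level $j$ is contained in one epoch of every higher level. For an epoch $E$ of level $j=j(E)$, let $Q_E$ consist of everything appended to $Q_j$ during $E$, and let $q_E=c(Q_E)$. The central quantity is
\[
X=\sum_E2^{j(E)}q_E,
\]
where the sum is over all epochs of all levels.

\begin{lemma}\label{lem:key}
$X=O(\delta^{-1}\log(1/\delta))\cdot U$.
\end{lemma}

The danger is that the same utility is patched at one level after another. However, tolerances shrink geometrically going up the levels. So the items that much higher levels append during their current epochs, including those not yet appended, should be cheap. A cheap set cannot supply much of the value of a heavy class, or the greedy procedure would have preferred it. Thus a heavy class can be charged to utility that much higher levels never patch. One complication is that a tolerance may grow greatly during an epoch. We handle this by discarding an initial part of each epoch.

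\begin{proof}
Let $\Gamma=18/\delta$, and let $H_j(t)$ be the tolerance at the end of update $t$. If level $j$ is visited in update $t$, this is the value used there.

\emph{Early and late updates.} Let $E$ be an epoch of level $j$. Let $s$ be the last update of $E$ in which level $j$ is not rebuilt and $H_j(s)\leq q_E/\Gamma$. Call the updates of $E$ up to and including $s$ \emph{early}, and the others \emph{late}. If there is no such $s$, all updates of $E$ are late. Then:
\begin{enumerate}
\item[(a)] The entries appended to $Q_j$ in early updates cost at most $q_E/\Gamma$. This is Lemma~\ref{lem:inv}(iii) at update $s$.
\item[(b)] The functions inserted in early updates contribute at most $2^{j+1}q_E/\Gamma$ in total to the values $\gamma_a$ of the classes appended to $Q_j$ in late updates. Indeed, $L_j$ only grows, so these contributions sum to at most the residual of $L_j$ after update $s$. By~(\ref{eq:H}), that is at most $2^{j+1}H_j(s)$.
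\item[(c)] If $t$ is late and level $j$ is not rebuilt in update $t$, then $q_E\leq\Gamma H_j(t)$.
\end{enumerate}
For an inserted function $g$ and a level $j$, let $E$ be the epoch of level $j$ containing the insertion of $g$. Let $F_j(g)$ be the set of items in $Q_E$ if that insertion is late in $E$, and let $F_j(g)=\emptyset$ otherwise. Write $F_{\geq j}(g)=\bigcup_{i\geq j}F_i(g)$. Finally, put $d_a=6a+\lceil4\log_2(28\Gamma)\rceil$.

\emph{Charging one heavy class.} Let $G_a$ be a heavy class at level $j$ in update $t$, and let $E$ be the epoch of level $j$ containing $t$. Let $P$ be the set of items preceding $G_a$, so that $\gamma_a=u_j^{\new}(G_a|P)$. For $i>j$, let $E_i$ be the epoch of level $i$ containing $t$. Let $Z$ be the union of the $Q_{E_i}$ over those $i\geq j+d_a$ for which $t$ is late in $E_i$.

Since update $t$ reached level $j$, it rebuilt no higher level. So (c) and~(\ref{eq:H}) give
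\[
c(Z)\leq\Gamma\sum_{i\geq j+d_a}H_i(t)\leq7\Gamma\,2^{-d_a/4}H_j(t)\leq\tfrac14\,2^{-3a/2}H_j(t).
\]
The first item of $G_a$ had maximum density at $P$, so $P$ is $(\delta2^{j+a+1},0)$-saturated for $u_j^{\new}$. Hence
\[
u_j^{\new}(Z|P)\leq\tfrac12\,2^{-a/2}\delta2^jH_j(t)\leq\gamma_a/2 .
\]
By~(\ref{eq:steal}), $\gamma_a\leq2\,u_j^{\new}(G_a|P\cup Z)$.

Every summand $g$ of $u_j^{\new}$ was inserted in $E\subseteq E_i$, no later than $t$. If its insertion is late in $E_i$, then so is $t$. Therefore $F_{\geq j+d_a}(g)\subseteq Z$, and submodularity gives
\begin{align}\label{eq:class}
\gamma_a\leq2\sum_{g\text{ early}}g(G_a|P)+2\sum_{g\text{ late}}g\bigl(G_a\,\big|\,P\cup F_{\geq j+d_a}(g)\bigr).
\end{align}
Here the summands of $u_j^{\new}$ are split by whether their insertion is early or late in $E$.

\emph{Summing over one epoch.} Every class at level $j$ satisfies $2^jc(G_a)\leq2^{-a}\gamma_a/\delta$. Let $a^*$ be the smallest index of a heavy class in a patch. The classes of the patch that are not heavy have $a>a^*$, so their terms $2^{-a}\gamma_a$ sum to at most
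\[
\delta2^jH_j\sum_{a>a^*}2^{-3a/2}\leq\delta2^jH_j\,2^{-3a^*/2}\leq2^{-a^*}\gamma_{a^*}.
\]
Thus $2^j$ times the cost of the patch is at most $(2/\delta)\sum_{a\text{ heavy}}2^{-a}\gamma_a$.

Sum this bound over the late updates of $E$ and substitute~(\ref{eq:class}). The early functions are handled by~(b). For a fixed late $g$ and a fixed $a$, all classes involved lie in $F_j(g)$, and each set $P$ contains the classes appended before it. Their terms therefore sum to at most $g(F_j(g)|F_{\geq j+d_a}(g))$. Let $k_E$ be the number of anchors appended to $Q_j$ during $E$. Each costs at most $2^{-j}$. Together with~(a), we obtain
\[
2^jq_E\leq k_E+\Bigl(\frac1\Gamma+\frac{8}{\delta\Gamma}\Bigr)2^jq_E+\frac4\delta\sum_{g\text{ inserted in }E}\ \sum_{a\geq0}2^{-a}\,g\bigl(F_j(g)\,\big|\,F_{\geq j+d_a}(g)\bigr).
\]
The coefficient in parentheses is at most $1/2$.

\emph{Summing over the levels.} For every $g$ and $d\geq1$,
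\[
\sum_{j\geq0}g\bigl(F_j(g)\,\big|\,F_{\geq j+d}(g)\bigr)\leq\sum_{j\geq0}\Bigl(g(F_{\geq j}(g))-g(F_{\geq j+d}(g))\Bigr)\leq d\cdot g([n]).
\]
Each function is inserted in exactly one epoch of each level, and $\sum_Ek_E\leq U$. Hence
\[
X\leq2U+\frac8\delta\sum_{a\geq0}2^{-a}d_a\,U=O(\delta^{-1}\log(1/\delta))\cdot U.\qedhere
\]
\end{proof}

It remains to pay for the rebuilds. Let $Y$ be the sum, over all rebuilds, of the waste $W_j$ that triggered the rebuild.

\begin{lemma}\label{lem:waste}
$Y\leq6X+2U$.
\end{lemma}
\begin{proof}
Consider a rebuild triggered by level $j$, which ends an epoch $E$ of that level. Its waste is $2^jq_E+D_j$, and the terms $2^jq_E$ sum to at most $X$. If $E$ is the first epoch of level $j$, then $D_j=0$.

Otherwise let $\hat u$, $\hat L$ and $\hat H$ be the values of $u$, $L_{j+1}$ and $H_j$ just after the previous rebuild of level $j$. Let $Z$ consist of the items appended to levels above $j$ during $E$. Then $D_j=\hat u(B_j|\hat L)-u_j^{\old}(B_j|\hat L\cup Z)$. By~(\ref{eq:steal}),
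\begin{align}\label{eq:loss}
D_j\leq\sum_{g}g(B_j|\hat L)+\hat u(Z|\hat L),
\end{align}
where $g$ ranges over the summands of $\hat u$ deleted during $E$.

Fix a deleted function $g$, and consider the epochs containing its deletion. The set $\hat L$ of a lower level contains the set $\hat L\cup B_j$ of any higher level $j$, because the lower level was rebuilt at least as recently. So the terms of~(\ref{eq:loss}) involving $g$ sum to at most $g([n])$. Over all $g$ they sum to at most $U$.

By Lemma~\ref{lem:inv}(ii) at level $j+1$, we have $\hat u(Z|\hat L)\leq2^{j+2}c(Z)+8\delta2^j\hat H$. An entry appended at level $i$ contributes to $Z$ for at most one epoch of each level $j<i$. So the terms $2^{j+2}c(Z)$ sum to at most $4X$.

The term $8\delta2^j\hat H$ is needed only if the previous rebuild was also triggered by level $j$, since otherwise $u_{j+1}^{\new}$ was zero after it. In that case the term is at most $8\delta/\eta=0.08$ times the waste that triggered the previous rebuild. Each rebuild is used in this way at most once.

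Altogether $Y\leq5X+U+0.08\,Y$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moves}]
The algorithm erases only suffixes, so the number of moves is at most the number of entries written. At most $U$ entries are anchors. An item in a patch at level $j$ has positive marginal utility, so by Lemma~\ref{lem:inv}(i) it costs more than $2^{-j}$. Patches therefore write at most $X$ entries.

Each entry written in a rebuild triggered by level $j$ lowers the residual by at least 1. By~(\ref{eq:H}), the rebuild writes at most $R(L_{j+1})\leq2^{j+1}H_j<2W_j/\eta$ entries. The total is at most $U+X+2Y/\eta$, and Lemmas~\ref{lem:key} and~\ref{lem:waste} complete the proof.
\end{proof}

\section{Weighted Pipelined Set Cover}\label{sec:weighted}

In this section an update inserts or deletes one ground element of arbitrary positive weight, and we count moves per update. Each element arrives with the nonempty list of sets containing it.

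\begin{theorem}\label{thm:wupper}
For every integer $K\geq1$, there is a deterministic algorithm for Dynamic Weighted Pipelined Set Cover that maintains an $O(\sqrt K)$-approximation with $O(K^2C^{1/K})$ amortized moves per update. It runs in time polynomial in $K$ and the input size.
\end{theorem}

\begin{theorem}\label{thm:wlower}
For all integers $p,r\geq2$, there is an instance of Dynamic Weighted Pipelined Set Cover with $n,C\leq(rp)^{p^2}$ and a fixed update sequence with the following property. Any sequence of permutations whose approximation factor is always below $p/160$ makes more than $r/(8p)$ moves per update on average.
\end{theorem}

Given a constant $\alpha\geq1$ and a large bound $C$ on the cost ratio, take $p=\lfloor160\alpha\rfloor+1$ and $r=\lfloor C^{1/p^2}/p\rfloor$. Theorem~\ref{thm:wlower} shows that factor $\alpha$ requires $C^{1/p^2}/(16p^2)$ moves per update. Combined with Theorem~\ref{thm:wupper} for $K=\Theta(\alpha^2)$, the optimal amortized recourse is $C^{\Theta(1/\alpha^2)}$ for every sufficiently large constant $\alpha$, as $C\to\infty$. For unit costs, the case $K=1$ gives a constant factor with constant amortized recourse, whatever the weights.

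\subsection{Proof of Theorem~\ref{thm:wupper}: upper bound}

Scale the costs to lie in $[1,C]$, and let $\rho=\max\{2,C^{1/K}\}$. A set is in \emph{group} $k\in[K]$ if its cost is in $[\rho^{k-1},\rho^k)$, with cost $\rho^K$ assigned to group $K$. An element $e$ belongs to the group of a cheapest set containing it, whose cost we call $m_e$. An element of group $k$ thus lies only in sets of groups $k$ and above.

For $j\in\mathbb Z$, let $V_j$ be the set of active elements with $w_e/m_e<2^{j+1}$. Let $f_{j,k}$ be the weighted coverage function of the group-$k$ elements of $V_j$, and define $\Phi_{j,k}$ from $f_{j,k}$ as $\Phi$ was defined from $u$. Using the same minimizer in every group gives $\sum_k\Phi_{j,k}(\lambda)\leq\Phi(K\lambda)$.

Let $G=\Greedy(f_{j,k},\emptyset,2^j)$. By~(\ref{eq:sat}), the sets it chooses at a density in $[2^i,2^{i+1})$ gain at most $\Phi_{j,k}(2^{i+1})$, and it leaves weight at most $\Phi_{j,k}(2^j)$ uncovered. So
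\begin{align}\label{eq:greedy}
2^{-j}\Phi_{j,k}(2^j)\ \leq\ c(G)+2^{-j}f_{j,k}([n]\,|\,G)\ \leq\ 2\sum_{i\geq j}2^{-i}\Phi_{j,k}(2^i).
\end{align}
Let $h_j$ be the sum over $k$ of the middle expression, computed for the current elements. Then $h_j\leq2\Lambda_j$, where $\Lambda_j=\sum_{i\geq j}2^{-i}\Phi(K2^i)$. Lemmas~\ref{lem:area} and~\ref{lem:hardy} give
\begin{align}\label{eq:Lambda}
\sum_j2^j\Lambda_j^2\leq640K\cdot\OPT .
\end{align}

\paragraph*{The algorithm}
The list contains the levels in decreasing order, and $L_j$ again denotes the items at levels $j$ and above. Level $j$ now consists of blocks $T_{j,1},\ldots,T_{j,K}$. To \emph{build} $T_{j,k}$, replace its contents by $G_{j,k}=\Greedy(f_{j,k},\emptyset,2^j)$ followed by
\[
G'_{j,k}=\Greedy\bigl(f_{j,1}+\cdots+f_{j,k},\ \ T_{j,1}\cup\cdots\cup T_{j,k-1}\cup G_{j,k},\ \ 2^j\bigr),
\]
where this second run may choose only sets of group $k$. Let $z_{j,k}$ be the total weight of the updates to $V_j$ in groups $1,\ldots,k$ since $T_{j,k}$ was last built. After each update, do the following at every level $j$.
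\begin{enumerate}
\item If the update inserted $e$ with $w_e/m_e\in[2^j,2^{j+1})$, append a cheapest set containing $e$ to the block of its group.
\item If $z_{j,k}>2^jh_j/K^2$ for some $k$, take the least such $k$ and build $T_{j,k},\ldots,T_{j,K}$ in this order.
\end{enumerate}
Afterwards $z_j:=\sum_kz_{j,k}\leq2^jh_j/K$. All levels with $2^j$ above the total weight inserted so far are empty and have identical counters. Levels where $V_j$ has always been empty are idle. So only polynomially many levels need to be simulated.

\paragraph*{The residual at a level}
An element with $w_e/m_e\in[2^i,2^{i+1})$ is covered at level $i$, either by Step~1 or by the first greedy run of its block. So the list covers every active element, and $L_j$ covers those outside $V_j$.

Among the elements of $V_j$ not covered by $L_j$, those whose insertion is counted in some $z_{j,k}$ weigh at most $z_j$. Consider the remaining ones that lie in a given set $x$ of group $k$. They were active and uncovered when $G'_{j,k}$ was completed, so they weigh less than $2^jc_x$. Hence $L_j$ is $(2^j,z_j)$-saturated for $u$, and
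\begin{align}\label{eq:wres}
R(L_j)\leq\Phi(2^j)+2^{j+1}\Lambda_j/K .
\end{align}

\paragraph*{The cost of a level}
The elements for which $G_{j,k}$ was computed differ from the current ones by weight at most $z_{j,k}$. This changes $\Phi_{j,k}$ by at most $z_{j,k}$. By~(\ref{eq:greedy}), $\sum_kc(G_{j,k})\leq2\Lambda_j+4h_j$. For the same reason, the elements of $V_j$ missed by the sequence $G_{j,k}$ of their own group weigh at most
\[
\sum_k\bigl(\Phi_{j,k}(2^j)+2z_{j,k}\bigr)\leq3\cdot2^jh_j .
\]
The sequence $G'_{j,k}$ newly covered weight at least $2^jc(G'_{j,k})$. At most $z_{j,k}$ of this weight has been deleted since. The rest consists of missed elements as above, and these are different for different $k$. Hence $\sum_kc(G'_{j,k})\leq4h_j$. The sets appended in Step~1 cost at most $2^{-j}z_j\leq h_j$. In all, level $j$ costs at most $2\Lambda_j+9h_j\leq20\Lambda_j$.

By the Cauchy--Schwarz inequality, the value of the list is at most
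\[
\sum_j20\Lambda_jR(L_{j+1})\leq20\Bigl(\sum_j2^j\Lambda_j^2\Bigr)^{1/2}\Bigl(\sum_j2^{-j}R(L_{j+1})^2\Bigr)^{1/2}.
\]
The first sum on the right is $O(K\cdot\OPT)$ by~(\ref{eq:Lambda}). The second is $O(\OPT)$ by~(\ref{eq:wres}), Lemma~\ref{lem:area} and~(\ref{eq:Lambda}). The value is therefore $O(\sqrt K)\cdot\OPT$.

\paragraph*{The number of moves}
Building $T_{j,k},\ldots,T_{j,K}$ writes sets of total cost at most $5h_j$: at most $h_j$ in the first runs and at most $4h_j$ in the second. Each of these sets costs at least $\rho^{k-1}$. So at most $5K^2\,2^{-j}\rho^{1-k}z_{j,k}$ entries are written. Charge them to the updates counted in $z_{j,k}$, in proportion to weight.

An update to an element $e$ of group $k_e$ is charged at most once for each pair $(j,k)$ with $2^{j+1}>w_e/m_e$ and $k\geq k_e$. Its total charge is at most
\[
5K^2w_e\cdot\frac{4m_e}{w_e}\cdot2\rho^{1-k_e}\leq40K^2\rho .
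\]
Step~1 writes one more entry per insertion. Each entry causes at most one move when written and one when removed. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:wlower}: lower bound}

As in lower bounds for online set cover~\cite{AAABN}, the useful sets are determined by a path in a tree. Here the choices near the root involve many cheap sets, and the choices below them can be changed with few updates.

\paragraph*{The instance}
Let $K=p^2$ and $M=rp$, and take the complete $p$-ary tree of depth $K$. Each node at depth $k\geq1$ has a \emph{bundle} of $m_k=M^{K-k}$ elements of weight $1/m_k$. Each of these elements has its own singleton set, of cost $1/(pm_k)$. A bundle thus has weight 1, and its singletons cost $1/p$ in total. Each leaf $y$ has a \emph{large set} of cost 1. It contains the bundle of every node that is off the path from the root to $y$ but whose parent is on it. We have $C=pM^{K-1}\leq M^K$ and $n=p^K+M^K\sum_{k=1}^Kr^{-k}\leq M^K$.

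To \emph{visit} an internal node, insert the bundles of its $p$ children, perform $r$ \emph{rounds}, and delete those bundles. A round visits each of the $p$ children once. A visit to a leaf makes no updates and is called a \emph{test}. The update sequence is one visit to the root. There are $M^{k-1}$ visits to nodes of depth $k-1$, so the number of updates is $\sum_{k=1}^K2pm_kM^{k-1}=2KpM^{K-1}$.

At a test of leaf $y$, there are $pK$ active bundles. The large set of $y$ covers all of them except the $K$ bundles of the nodes on the path to $y$, which we call the \emph{path bundles}. Their singletons cost $K/p=p$ in total. Hence
\[
\OPT\leq(p-1)K+(1+p)K=2p^3 .
\]

\paragraph*{A random test}
Fix any sequence of permutations. Let $x_k$ be the total number of moves of depth-$k$ singletons. Suppose there are at most $r/(8p)$ moves per update, so that $\sum_kx_k\leq KrM^{K-1}/4$.

Choose a test uniformly at random, and let $S$ be the longest prefix of cost at most $\theta=K/20$ in the permutation held at that moment. We bound the weight of the path bundles covered by $S$. A large set meets at most one path bundle, so the large sets in $S$ meet at most $\theta$ of them. Let $\ell_k=\lfloor pm_k/4\rfloor$. If $S$ contains more than $\ell_k$ singletons of depth $k$, they cost more than $1/4$, so this happens for at most $4\theta$ depths. These two cases account for weight at most $5\theta=K/4$.

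At every other depth $k$, the path bundle is covered only by singletons in $I_k$, the set of the first $\ell_k$ depth-$k$ singletons of the permutation. The test lies in one of the $rM^{k-1}$ rounds that visit nodes of depth $k$, and this round is uniformly distributed. Let $I_k^0$ be the value of $I_k$ when the round began. Given the round, the depth-$k$ node of the path is uniform among $p$ siblings. So $I_k^0$ covers expected weight at most $\ell_k/(pm_k)\leq1/4$ of the path bundle.

A move of a depth-$k$ singleton brings at most one new member into $I_k$, and other moves leave $I_k$ unchanged. So the expected size of $I_k\setminus I_k^0$ is at most $x_k/(rM^{k-1})$. These singletons cover expected weight at most $x_k/(rM^{K-1})$.

The expected weight of the path bundles covered by $S$ is therefore at most
\[
\frac K4+\frac K4+\frac{\sum_kx_k}{rM^{K-1}}\leq\frac{3K}4 .
\]
At some test, $S$ leaves weight at least $K/4$ uncovered. The objective value there is at least $\theta K/4=p^4/80\geq(p/160)\,\OPT$. This proves the theorem. \qed

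The argument works from any initial permutation, and the sequence ends with no active elements. It can therefore be repeated, so an additive term in the recourse bound would not help.

\end{document}
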